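# A SHORT PROOF OF GAIN RETENTION FOR GRADIENT-BASED DATA SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-based data selection ranks training examples against a validation gradient estimated from finitely many samples. The main theorem of the SUADS paper gives a closed form, with finite-sample error bounds, for the fraction of the ideal selection gain that survives this estimation. Its concentration proof imports the Laurent–Massart inequalities, takes a union bound, and estimates a nonlinear ratio on the resulting good event. We replace that argument with **one algebraic identity and one change of variables**. Together they bound a single exponential moment of the relative error, from which the probability and expectation bounds follow by Markov's and Jensen's inequalities. The proof is self-contained and gives every conclusion of the theorem under the original hypotheses.

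## 1 INTRODUCTION

Targeted fine-tuning of large language models often keeps only the training examples whose gradients align best with a mean validation gradient (Xia et al., 2024). Validation data are scarce, so this reference direction is noisy. The SUADS paper (Anonymous, 2026) quantifies the cost in a Gaussian model. With $M$ validation gradients of mean $\mu$, and noise of variance $\sigma^2$ in each of $r$ directions, selection retains approximately the fraction

$$\rho_0=\big(1+(r-1)q\big)^{-1/2},\qquad q=\frac{\sigma^2}{M\|\mu\|^2},$$

of the best possible gain over random selection. This is Theorem 1 of that paper, stated formally as its Theorem 3.

The formal theorem has three parts. The first two reduce retention to the cosine between the estimated and true gradients, and both are short calculations. Most of the work lies in the third: **this cosine is close to $\rho_0$ in relative error, uniformly in $r$.** Uniformity matters because for large $r$ the noise can be much longer than the signal and $\rho_0$ can be arbitrarily small.

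Our contributions are as follows:

- We prove the third part from one moment bound, with no imported concentration inequality, union bound, or good event.
- We give a complete proof of all three parts, with slightly stronger conclusions (Appendix A.1).
- As a separate consequence of the same lemma, we lower the constant 16 in the sample-size condition for the probability bound to 2, which is optimal (Appendix A.2).

## 2 PRELIMINARIES

We first recall the quantity under study and its existing analysis, and then turn to other related work.

### 2.1 PRELIMINARIES AND RELATED WORK ON GAIN RETENTION

Given a reference vector $h$, the selector keeps the $K$ of $N$ training updates that have the largest inner product with $h$. Its *gain retention* $\rho(h)$ is its expected advantage over a random subset, divided by the expected advantage of the best subset. We write $\hat\mu$ for the empirical validation gradient and $c(h)$ for the cosine between $h$ and $\mu$. Appendix A.1.1 has the full definitions.

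The only earlier proof we know is in Appendix B.1 of Anonymous (2026). Our arguments for parts 1 and 2 are condensed versions of theirs, and the simplification is in part 3. The closest precedent for it is Step 3 of the proof of their clustering result (their Theorem 7). That step compares the same two points of the plane that we use and obtains a bound in expectation, their Equation (88), but no exponential tail. We show that this comparison, combined with Lemma 1 below, yields all of part 3. No result of their paper is assumed.

### 2.2 OTHER RELATED WORK

Part 1 is a form of the rule from quantitative genetics that the response to selection is proportional to the accuracy of the selection index (see, e.g., Korsgaard et al., 2002). It is also a standard fact about concomitants of Gaussian order statistics (David & Nagaraja, 2003). A formula of the same shape as $\rho_0$ describes the accuracy of genomic prediction (Daetwyler et al., 2008).

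Dimension-free concentration of a Gaussian norm is classical, as is its formulation through an exponential square moment (Vershynin, 2018, Sections 2.5 and 3.1). Lemma 1 supplies a direct proof with an explicit constant. Its substitution is a dilation in the variable $\log y$, and was suggested by comparisons between integrals of powers of a log-concave density, as in Fradelizi et al. (2016). The half-plane reduction in Appendix A.2 is the device that Johnson & Welch (1940) used for the noncentral $t$ distribution.

## 3 ANALYSIS OF GAIN RETENTION

### 3.1 MAIN RESULT

**Theorem 1 (Gain Retention (Informal)).** *In the isotropic Gaussian model, $\rho(\hat\mu)$ equals $c(\hat\mu)$ up to the error of linearizing the loss. For every rank $r$ and every $q>0$, the relative error $\Delta=c(\hat\mu)/\rho_0-1$ satisfies*

$$\mathbb E\exp\!\Big(\frac{\Delta^2}{16q}\Big)\le 2. \tag{1}$$

*Proof Sketch.* Selection shifts the mean update only along the reference, which produces the cosine. The cosine depends on two independent scalars: the standardized noise $Z$ along $\mu$, and the deviation $W$ of the length of the standardized orthogonal noise from $\sqrt{r-1}$. An identity gives $\Delta^2\le4q(Z^2+W^2)$, and a substitution in the radial Gaussian integral gives $\mathbb E e^{W^2/2}\le2$. These imply (1). Appendix A.1 contains the formal statement and the complete proof. □

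### 3.2 COMPARISON WITH THE EARLIER PROOF

Table 1 lists what each proof of part 3 requires. The earlier proof estimates the cosine only where the noise is typical, so it must construct that event, check several conditions on it, and account for its complement. Our estimate holds for every outcome with $\hat\mu\neq0$, so these tasks disappear.

Table 1: Ingredients of the two proofs of part 3.

| | Anonymous (2026), Appendix B.1.3 | This paper |
|---|---|---|
| Imported tail bounds | Gaussian tails, and both chi-square tails of Laurent & Massart (2000) | None |
| Estimate of the cosine | A factorization, a two-case comparison, and bounds on $(1\pm b)^{-1/2}$ | Identity (5) |
| Side conditions | Two error parameters at most $1/2$, and a positive numerator | None |
| Probability bound | Union bound, then a chain of numerical estimates | Markov's inequality on (1) |
| Expectation bound | Split over the good and bad events | Jensen's inequality on (1) |

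## 4 CONCLUSION

The finite-sample gain retention theorem follows from a projection, a perturbation of a ratio, and the moment bound (1). The rank drops out for two reasons. The relative error is at most twice a distance in the plane, and the length of a Gaussian vector fluctuates by a bounded amount in every dimension.

## A PROOFS

### A.1 FORMAL STATEMENT AND PROOF FOR GAIN RETENTION

#### A.1.1 Setup and notation

The model is that of Anonymous (2026). Take integers $M\ge1$ and $1\le K<N$, and a point $\theta\in\mathbb R^P$ at which the population validation loss $\mathcal L_{\rm val}$ has gradient $\mu\ne0$. The training updates and validation gradients are mutually independent, with

$$x_1,\dots,x_N\sim\mathcal N(\mu_t,\tau^2I_P),\qquad v_1,\dots,v_M\sim\mathcal N(\mu,\sigma^2\Pi).$$

Here $\tau>0$, $\sigma\ge0$, and $\Pi$ is the orthogonal projector onto an $r$-dimensional subspace containing $\mu$. Subscripts "tr" and "val" indicate which sample is averaged over. Put

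$$\hat\mu=\frac1M\sum_jv_j,\quad q=\frac{\sigma^2}{M\|\mu\|^2},\quad d=r-1,\quad \rho_0=(1+dq)^{-1/2},\quad c(h)=\frac{\langle\mu,h\rangle}{\|\mu\|\|h\|}.$$

Since $\langle\hat\mu,\mu\rangle$ is Gaussian with nonzero mean, $\hat\mu\neq0$ almost surely.

For $h\ne0$, let $S_h$ index the $K$ largest values of $\langle x_i,h\rangle$, among which there are almost surely no ties. A $K$-element set $S\subset\{1,\dots,N\}$ has actual and linearized loss reductions

$$F(S)=\mathcal L_{\rm val}(\theta)-\mathcal L_{\rm val}\Big(\theta-\sum_{i\in S}x_i\Big),\qquad \ell(S)=\sum_{i\in S}\langle x_i,\mu\rangle .$$

For $f\in\{F,\ell\}$, write $\bar f$ and $\max f$ for the average and maximum over all such sets, and put

$$A_f(h)=\mathbb E_{\rm tr}[f(S_h)-\bar f],\qquad D_f=\mathbb E_{\rm tr}[\max f-\bar f].$$

The retention is $\rho(h)=A_F(h)/D_F$, and its first-order version is $\rho_1(h)=A_\ell(h)/D_\ell$. Finally, let $\gamma$ be the expected sum of the $K$ largest of $N$ independent standard normals, and set

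$$\Gamma=\tau\|\mu\|\gamma,\qquad \varepsilon_T=\mathbb E_{\rm tr}\max_S|F(S)-\ell(S)|.$$

#### A.1.2 Formal theorem

**Theorem 2 (Finite-sample gain retention).** *We have $\Gamma>0$, together with the following.*

1. ***First-order retention.*** *For all $h\ne0$, $\rho_1(h)=c(h)$. Hence $\rho_1(\hat\mu)$ and $c(\hat\mu)$ agree almost surely and in expectation.*

2. ***Linearization.*** *If $2\varepsilon_T<\Gamma$, then $D_F>0$ and, for all $h\neq0$,*
$$|\rho(h)-c(h)|\le B_T:=\frac{4\varepsilon_T}{\Gamma-2\varepsilon_T}.$$
*Hence $|\mathbb E_{\rm val}\rho(\hat\mu)-\mathbb E_{\rm val}c(\hat\mu)|\le B_T$.*

3. ***Concentration.*** *Let $\epsilon,\delta\in(0,1)$ and $q\le\epsilon^2/(16\log(4/\delta))$. Then*
$$\Pr_{\rm val}\Big(\Big|\frac{c(\hat\mu)}{\rho_0}-1\Big|\le\epsilon\Big)\ge1-\frac\delta2,\qquad |\mathbb E_{\rm val}c(\hat\mu)-\rho_0|\le\epsilon\rho_0. \tag{2}$$
*If in addition $2\varepsilon_T<\Gamma$, then*
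$$\Pr_{\rm val}\big(|\rho(\hat\mu)-\rho_0|\le B_T+\epsilon\rho_0\big)\ge1-\frac\delta2,\qquad |\mathbb E_{\rm val}\rho(\hat\mu)-\rho_0|\le B_T+\epsilon\rho_0. \tag{3}$$

**Remark.** This implies Theorem 3 of Anonymous (2026). That theorem has the same hypotheses, with $1-\delta$ in place of $1-\delta/2$ and an additional $2\delta$ in both expectation bounds of part 3.

#### A.1.3 Proof of the formal theorem

**Lemma 1.** *Let $G$ be a standard Gaussian vector in $\mathbb R^d$, $d\ge0$, and let $W=\|G\|-\sqrt d$. Then $\mathbb E e^{W^2/2}\le2$.*

*Proof.* If $d=0$, then $W=0$. Otherwise put $\psi(y)=ye^{(1-y^2)/2}$ for $y>0$. In polar coordinates, $Y=\|G\|/\sqrt d$ has law $C\psi(y)^d\,\mathrm dy/y$ for a normalizing constant $C$. The inequality $y^2\le e^{y^2-1}$ gives $\psi\le1$, so

$$e^{(y-1)^2/2}\,\psi(y)=ye^{1-y}=\psi(\sqrt y)^2\le\psi(\sqrt y).$$

Raise this to the power $d$, use $W^2=d(Y-1)^2$, and substitute $y=u^2$:

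$$\mathbb E e^{W^2/2}\le C\int_0^\infty\psi(\sqrt y)^d\,\frac{\mathrm dy}y=2C\int_0^\infty\psi(u)^d\,\frac{\mathrm du}u=2.\qquad\square$$

*Proof of Theorem 2.* **Step 1: projection onto the reference.** Write $x_i=\mu_t+\tau g_i$, $e=h/\|h\|$, and $V_i=\langle g_i,e\rangle$. Decompose $\mu/\|\mu\|=c(h)e+w$ with $w\perp e$. The weights $\omega_i=\mathbf 1\{i\in S_h\}-K/N$ sum to zero, so

$$\ell(S_h)-\bar\ell=\sum_i\omega_i\langle x_i,\mu\rangle=\tau\|\mu\|\Big(c(h)\sum_i\omega_iV_i+\sum_i\omega_i\langle g_i,w\rangle\Big). \tag{4}$$

The weights depend only on $V=(V_1,\dots,V_N)$, and each $\langle g_i,w\rangle$ is centered and independent of $V$. Hence the last sum has mean zero. The sum $\sum_i\omega_iV_i$ is the total of the $K$ largest $V_i$ minus $K$ times the average of all the $V_i$. It is almost surely positive and has mean $\gamma$. Thus $\Gamma>0$ and $A_\ell(h)=c(h)\Gamma$. Since $S_\mu$ maximizes $\ell$, we have $D_\ell=A_\ell(\mu)=\Gamma$, which proves part 1.

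**Step 2: perturbation of the ratio.** Passing from $f=\ell$ to $f=F$ moves each of $f(S_h)$, $\bar f$, and $\max f$ by at most $\max_S|F(S)-\ell(S)|$. So $A_F(h)=c(h)\Gamma+\eta_1$ and $D_F=\Gamma+\eta_2$, where $|\eta_1|,|\eta_2|\le2\varepsilon_T<\Gamma$. Therefore $D_F>0$ and

$$|\rho(h)-c(h)|=\frac{|\eta_1-c(h)\eta_2|}{\Gamma+\eta_2}\le B_T,$$

which proves part 2.

**Step 3: one moment bound.** If $q=0$, then $c(\hat\mu)=\rho_0=1$ and (2) is immediate, so let $q>0$. Take an orthonormal basis of the range of $\Pi$ that begins with $\mu/\|\mu\|$. In this basis $\hat\mu/\|\mu\|=(1+\sqrt qZ,\sqrt q\,G)$, where $Z\in\mathbb R$ and $G\in\mathbb R^d$ are independent standard Gaussians. Consider the two points of the plane

$$a=\big(1+\sqrt qZ,\ \sqrt q\,\|G\|\big),\qquad b=\big(1,\ \sqrt{qd}\big).$$

They satisfy $c(\hat\mu)\|a\|=a_1$, $\|b\|=1/\rho_0$, and $a-b=\sqrt q\,(Z,W)$, with $W$ as in Lemma 1. Hence

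$$\Delta:=\frac{c(\hat\mu)}{\rho_0}-1=(a_1-b_1)+c(\hat\mu)\big(\|b\|-\|a\|\big). \tag{5}$$

Each of the two terms is at most $\|a-b\|$ in absolute value, so $\Delta^2\le4q(Z^2+W^2)$. The Gaussian integral gives $\mathbb Ee^{Z^2/4}=\sqrt2$. Lemma 1 and Jensen's inequality give $\mathbb Ee^{W^2/4}\le\sqrt2$. By independence,

$$\mathbb E\,e^{\Delta^2/(16q)}\le\mathbb Ee^{Z^2/4}\;\mathbb Ee^{W^2/4}\le2,$$

which is (1). Under the hypothesis on $q$, Markov's and Jensen's inequalities now give

$$\Pr(|\Delta|>\epsilon)\le2e^{-\epsilon^2/(16q)}\le\frac\delta2,\qquad (\mathbb E\Delta)^2\le\mathbb E\Delta^2\le16q\log2\le\epsilon^2.$$

This is (2). Part 2 and the triangle inequality then give (3). □

### A.2 THE OPTIMAL CONSTANT

This subsection is not needed for Theorem 2. It shows that Lemma 1 also determines the best constant in the sample-size condition. We keep the notation of Step 3.

**Theorem 3 (Optimal constant).** *For $q>0$ and $\epsilon\in(0,1)$,*

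$$\Pr_{\rm val}(|\Delta|>\epsilon)\le4e^{-\epsilon^2/(2q)}.$$

*Thus the condition $q\le\epsilon^2/(\kappa\log(4/\delta))$ guarantees $\Pr_{\rm val}(|\Delta|\le\epsilon)\ge1-\delta$ when $\kappa=2$. No $\kappa\in(0,2)$ gives this guarantee for all $r$ and $\delta$.*

*Proof.* **Step 1: each tail lies in a half-plane.** Let $\alpha\in[0,\pi]$ and $\beta\in[0,\pi/2)$ be the polar angles of $a$ and $b$, so that $\cos\alpha=c(\hat\mu)$ and $\cos\beta=\rho_0$. Fix $s\in\{1,-1\}$. If $(1+s\epsilon)\rho_0>1$, then $s=1$ and the event $\{s\Delta>\epsilon\}$ is empty. Otherwise choose $\varphi\in[0,\pi/2]$ with $\cos\varphi=(1+s\epsilon)\rho_0$, and define the deterministic unit vector $n=s(\sin\varphi,-\cos\varphi)$.

For $0\le x\le y\le\pi/2$, expanding $\cos(y-(y-x))$ gives $\cos x-\cos y\le\sin(y-x)$. Since $s(\beta-\varphi)>0$, it follows that

$$\langle n,b\rangle=-\|b\|\sin|\beta-\varphi|\le-\|b\|\,\epsilon\rho_0=-\epsilon.$$

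On the event $\{s\Delta>\epsilon\}$ we have $s(\varphi-\alpha)\in(0,\pi]$, so $\langle n,a\rangle=\|a\|\sin(s(\varphi-\alpha))\ge0$. Subtracting shows that $n_1Z+n_2W\ge\epsilon/\sqrt q$ on this event.

**Step 2: probability of the half-plane.** The inequality $tW\le(t^2+W^2)/2$ and Lemma 1 give $\mathbb Ee^{tW}\le2e^{t^2/2}$ for all real $t$. By independence, $\mathbb Ee^{\lambda(n_1Z+n_2W)}\le2e^{\lambda^2/2}$. Markov's inequality with $\lambda=\epsilon/\sqrt q$ yields $\Pr(s\Delta>\epsilon)\le2e^{-\epsilon^2/(2q)}$. Summing over the two signs proves the bound.

**Step 3: optimality.** Fix $q=\epsilon^2/(\kappa\log(4/\delta))$ and let $d\to\infty$. By the law of large numbers, $\|a\|/\|b\|\to1$ in probability, so $\Delta=a_1\|b\|/\|a\|-1$ converges in distribution to $\sqrt qZ$. The failure probability therefore tends to $\Pr\big(Z^2>\kappa\log(4/\delta)\big)$. As $\delta\to0$ this limit is $\delta^{\kappa/2+o(1)}$, which exceeds $\delta$ for small $\delta$ when $\kappa<2$. □

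## B LIMITATIONS

Lemma 1 uses the radial density of an isotropic Gaussian, so this proof does not cover the separate anisotropic extension in Anonymous (2026, Theorem 6). We also do not reprove their extensions to cosine scoring and clustering. The bound $B_T$ is unchanged and is informative only when the linearization error is small compared with $\Gamma$.
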